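# When On-Policy Corrections Make Model Errors Compound

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy corrections (OPC) add recorded prediction errors to a learned model, so that simulated rollouts of the current policy reproduce real ones. Their purpose is to keep model errors from compounding. We ask whether they can make the policy gradient worse than no correction at all, and show that they can, by an unbounded factor. In a mixing environment, an uncorrected model with error $\varepsilon$ has gradient error $O(\varepsilon)$ per time step at every horizon. Whether OPC keeps this guarantee is decided by the spectral radius of one operator and, for area-contracting dynamics, by the topology of the state space. If the state space has no loop, the guarantee holds even for chaotic dynamics. If the policy controls the rate of travel around a loop, as in a gait, then for generic rewards there are arbitrarily accurate models whose corrected gradient diverges exponentially. We compute the error to leading order and find that its long-horizon limit depends on the direction of the model error but not on its size. Two other ways of indexing the corrections restore the $O(\varepsilon)$ bound.

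## 1 Introduction

Model-based reinforcement learning improves a policy with gradients computed in an approximate model. Its best-known weakness is that simulated trajectories drift away from real ones. OPC (Fröhlich et al., 2022) removes this drift by replaying, at each time step, the prediction error observed on a real rollout. For a deterministic policy, the corrected model predicts the on-policy return exactly, however poor the model is.

An exact return need not have an accurate slope. Fröhlich et al. show on a scalar linear system that OPC also improves the policy gradient, and they leave general environments open. One might expect that evaluating the same model along the right trajectory cannot do much harm.

This expectation fails for a geometric reason. Backpropagation through an actual dynamical system produces the gradient of a value function, and a gradient integrates to zero around every loop. OPC combines the trajectories of one system with the Jacobians of another, so each backward step can leave a little circulation behind. Mixing erases gradient fields, but it cannot erase circulation around a loop of the state space.

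**Contributions.** We characterize when OPC tolerates a fixed model error at all horizons (Theorem 2). For area-contracting dynamics, the criterion holds exactly when the first Betti number of the state space is zero (Theorem 3). This gives a horizon-free guarantee without contraction of distances. When there are loops, we determine the gradient error up to $O(\varepsilon)$ (Theorem 4). With one loop and an asymptotically normal model estimate, the long-horizon gradient is inconsistent: it diverges with limiting probability $1/2$ and otherwise has an asymptotically Cauchy error (Corollary 1). The same bias occurs in noise-free gaits (Theorem 5).

**Related Work.** Model Jacobians were evaluated along real trajectories by Abbeel et al. (2006) and Heess et al. (2015). Amigo et al. (2025) report large empirical gains from this choice. Vemula et al. (2022) prove bounds that favor it over the uncorrected model in linear-quadratic control. Eberhard et al. (2025) prove convergence under a tolerance on Jacobian errors that shrinks exponentially with the horizon.

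The closest result is Theorem 1 of Westenbroek et al. (2023), for deterministic dynamics. If products of $m$ consecutive Jacobians, both true and modeled, are $O(\alpha^m)$, they bound the bias of the $T$-step gradient by $O(T\varepsilon)$, $O(T^2\varepsilon)$ or $O(T^2\alpha^T\varepsilon)$ for $\alpha<1$, $\alpha=1$ or $\alpha>1$, respectively. They ask how much mismatch can be tolerated without the bias exploding. We obtain their best rate under a weaker condition, show that the tolerable mismatch is generically zero when this condition fails, and give exact asymptotics. We know of no earlier result showing that the corrections themselves cause compounding.

Our tools are classical. Theorem 1 is a standard perturbation argument for ergodic chains (Mitrophanov, 2005). The link between cohomology and averaged transport of differential forms appears in dynamo theory (Arnold & Khesin, 1998, Ch. V), in the stability of stochastic flows (Elworthy & Rosenberg, 1996), and in Ovchinnikov (2013). We also use area contraction (Muldowney, 1990), spectral perturbation (Kato, 1966), periodic adjoints (Krakos et al., 2012), and the locking of forced oscillators (Adler, 1946).

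## 2 Problem Statement and Background

We consider the Markov decision process

$$s_{t+1}=f(s_t,a_t)+w_t,\qquad a_t=\pi_\theta(s_t),\qquad s_0\sim\rho_0, \tag{1}$$

with states in $\mathbb R^d$. The dynamics, the policy, the reward $r$ and all models are smooth. The noise is i.i.d. with a smooth density $\nu$ supported in a closed ball $W$ around the origin.

Gradients can be computed one direction at a time, so we let $\theta$ be a scalar, with the current policy at $\theta=0$. Write $F_\theta(s)=f(s,\pi_\theta(s))$ and $R_\theta(s)=r(s,\pi_\theta(s))$. A missing subscript means $\theta=0$, and all $\theta$-derivatives are taken there. Let $u=\partial_\theta F$, and let $\rho_t$ be the law of $s_t$. We study

$$g_t=\partial_\theta\,\mathbb E[R_\theta(s_t)].$$

The gradient of the return is $\sum_{t\le T}\gamma^tg_t$, so a bound that is uniform in $t$ covers every horizon and discount factor. Norms of functions and vector fields are supremum norms over the set $\mathcal S$ in the following standing assumption.

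**Assumption 1 (mixing).** The law $\rho_0$ is supported in a set $\mathcal S$ that is the closure of a bounded, connected open set with smooth boundary, and $F(\mathcal S)+W\subset\operatorname{int}\mathcal S$. The operator $P\phi(s)=\mathbb E\,\phi(F(s)+w)$ satisfies $\|P^t\phi-\mu(\phi)\|\le C\beta^t\|\phi\|$ for a probability measure $\mu$ and some $\beta<1$.

**Model Choices.** A model $\tilde f$ has closed loop $\tilde F_\theta=F_\theta+\varepsilon e_\theta$, normalized so that $\|e\|,\|De\|,\|\partial_\theta e\|\le1$. A real on-policy trajectory $(\hat s_t)$ provides the corrections

$$\hat c_t=\hat s_{t+1}-\tilde F(\hat s_t)=w_t-\varepsilon e(\hat s_t).$$

We compare four simulators of the form $s_{t+1}=\tilde F_\theta(s_t)+c_t$ with $s_0\sim\rho_0$.

- The *uncorrected model* draws $c_t$ from $\nu$.
- *OPC* takes $s_0=\hat s_0$ and all $c_t=\hat c_t$ from one reference trajectory.
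- *Shuffled corrections* take each $\hat c_t$ from a new, independent reference trajectory.
- *State-matched corrections* take $c_t$ from an independent on-policy transition that starts at $s_t$, so that $c_t=w_t-\varepsilon e(s_t)$.

Expectations include the reference data. This is the infinite-batch setting analyzed by Fröhlich et al. We write $g_t^{\rm opc}$ for the analogue of $g_t$ under OPC. Unless stated otherwise, constants may depend on the environment, policy and reward, but not on $t$, $\varepsilon$ or $e$.

## 3 Gradient Errors under On-Policy Corrections

We first establish a baseline, then derive a criterion for OPC to match it, and finally relate the criterion to topology. Proofs are in Appendix A.

### 3.1 Policy Gradients

In a mixing environment, ordinary model errors do not compound.

**Theorem 1.** *For all small $\varepsilon$, the gradients $\tilde g_t$ of the uncorrected model, of shuffled corrections, and of state-matched corrections satisfy $\sup_t|\tilde g_t-g_t|\le C\varepsilon$.*

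OPC differs from these three because its state is not a Markov chain. To describe its gradient, let $P$ act componentwise on continuous vector fields $\alpha$ on $\mathcal S$, and define

$$L\alpha=DF^\top P\alpha,\qquad N_e\alpha=De^\top P\alpha,\qquad \ell_j(\alpha)=\int u\cdot P\alpha\,d\rho_j .$$

The operator $L$ performs one averaged step of backpropagation. The functional $\ell_j$ converts the result into a policy gradient at time $j$. Define $\ell$ in the same way with $\mu$ in place of $\rho_j$, and $\tilde\ell_j$ with $u+\varepsilon\partial_\theta e$ in place of $u$.

**Lemma 1.** *With $\tilde L=L+\varepsilon N_e$,*

$$g_t^{\rm opc}=\rho_t(\partial_\theta R)+\sum_{m=0}^{t-1}\tilde\ell_{t-1-m}\big(\tilde L^m\nabla R\big). \tag{2}$$

*For $\varepsilon=0$ the right-hand side equals $g_t$.*

### 3.2 Combining Model Jacobians and Real Trajectories

The true operator preserves gradient fields, since $L\nabla\phi=\nabla P\phi$, and mixing makes these fields decay. The true policy gradient therefore never encounters the rest of the spectrum of $L$. The operator $\tilde L$ need not preserve gradient fields, so OPC is exposed to the whole spectrum.

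The operator $L$ is compact. Let $\kappa$ be its spectral radius. A statement holds for *generic rewards* if it holds for all $R$ outside a countable union of proper closed subspaces of $C^\infty(\mathcal S)$.

**Theorem 2.**

*(i) Suppose $\kappa<1$, and let $K_L=\sum_{m\ge0}\|L^m\|$. Every model with $\varepsilon<1/K_L$ satisfies*

$$\sup_t|g_t^{\rm opc}-g_t|\le\frac{\varepsilon K_L(1+K_L\|u\|)}{1-\varepsilon K_L}\,\|\nabla R\| .$$

*(ii) Suppose $\kappa\ge1$, so that $Lh=z_0h$ for a possibly complex field $h\neq0$ with $|z_0|\ge1$. Assume that the policy excites such a field, meaning $\ell(h)\ne0$. Then, for generic rewards, there is a sequence of models whose errors tend to zero in $C^\infty(\mathcal S)$ and each of which satisfies*

$$\limsup_{t\to\infty}|g_t^{\rm opc}-g_t|^{1/t}>|z_0|\ge1 .$$

*The errors of these models do not depend on the action.*

The models in (ii) predict the one-step effect of changing the action exactly. By Theorem 1, their gradient errors tend to zero uniformly in the horizon when the corrections are switched off.

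### 3.3 Topological Analysis

Let $k$ be the first Betti number of $\mathcal S$, which counts its independent loops. There are smooth *phases* $\vartheta_1,\dots,\vartheta_k:\mathcal S\to\mathbb R/\mathbb Z$ whose gradients form a basis of the curl-free fields modulo gradients of real-valued functions.

**Assumption 2 (continuous motion).** If $k\ge1$, the map $F:\mathcal S\to\mathcal S$ is homotopic to the identity.

This holds whenever one time step results from a continuous motion inside $\mathcal S$. The phase increment $\vartheta_i(F_\theta(s)+w)-\vartheta_i(s)$ then has a smooth real-valued lift $\Delta_i(s,w,\theta)$. Its stationary mean $\omega_i(\theta)$ is the *frequency* of loop $i$, defined up to an integer. We write $\omega'\in\mathbb R^k$ for the vector of derivatives at $\theta=0$.

**Assumption 3 (area contraction).** Let $\Phi_t$ be the random map $s_0\mapsto s_t$. Then $\sup_s\mathbb E\|\wedge^2D\Phi_t(s)\|\to0$.

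Here $\|\wedge^2J\|$ is the product of the two largest singular values of $J$. The assumption is vacuous for $d=1$, and for $d=2$ it follows from $|\det DF|<1$. It permits distances to expand.

**Theorem 3.** *Let Assumption 2 hold.*

*(i) There are linearly independent fields $h_1,\dots,h_k$ with $Lh_i=h_i$ and $\ell(h_i)=\omega_i'$. In particular, Theorem 2(ii) applies whenever $\omega'\ne0$.*

*(ii) If Assumption 3 also holds, then $L^t$ converges geometrically to a projection $\Pi\alpha=\sum_i\zeta_i(\alpha)h_i$, where the functionals $\zeta_i$ vanish on gradients of real-valued functions. In particular, $\kappa<1$ if and only if $k=0$.*

Every mixing system on an interval therefore enjoys the horizon-free bound, including noisy chaotic maps. In contrast, faster mixing does not remove the eigenvalue created by a loop.

Stable limit cycles with small noise satisfy all three assumptions with $k=1$ (Lemma 2 in the appendix). So does a rotating joint in the sine/cosine representation. For the latter, let $F_\theta(s)$ be $s/|s|$ rotated by $\theta$ on the annulus $1/2\le|s|\le2$, with small rotation-invariant noise. Then $DF$ has rank one, the angle performs a random walk, and $\omega'=1/(2\pi)$.

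We now compute the error. Let $V=\sum_{t\ge0}(P^tR-\mu(R))$ be the relative value function, and set

$$A_{ij}=\zeta_i(N_eh_j),\qquad b_i=\zeta_i(N_e\nabla V).$$

Both are linear in $e$. The vector $b$ measures the circulation that each backward step creates. The matrix $A$ measures how the model damps or amplifies circulation that is already present.

**Theorem 4.** *Let Assumptions 2 and 3 hold with $k\ge1$. Fix $K\ge1$, on which the constants may depend, and let $\varepsilon$ be small.*

*(i) For all $t\le K/\varepsilon$,*

$$g_t^{\rm opc}-g_t=\omega'^\top\int_0^{\varepsilon t}\exp(\tau A)\,b\,d\tau+O(\varepsilon). \tag{3}$$

*(ii) If $\|\exp(\tau A)\|\le K\exp(-\tau/K)$ for all $\tau\ge0$, then (3) holds for every $t$, and*

$$\lim_{t\to\infty}\big(g_t^{\rm opc}-g_t\big)=-\omega'^\top A^{-1}b+O(\varepsilon). \tag{4}$$

*(iii) If $k=1$, $\omega'\ne0$ and $A,|b|\ge1/K$, then $|g_t^{\rm opc}|$ grows exponentially.*

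*(iv) If $k=1$, then for all $R$ outside a closed hyperplane, the linear map $e\mapsto(A,b)$ is onto $\mathbb R^2$.*

For $1\ll T\ll1/\varepsilon$ and $\omega'^\top b\ne0$, the undiscounted return has gradient error asymptotic to $\frac12\varepsilon T^2\omega'^\top b$. The uncorrected model has error $O(\varepsilon T)$. At longer horizons, the leading term of (4) does not change when $e$ is scaled down. If $k=1$ and $\omega'\neq0$, part (iv) shows that this term can be any real number.

**Corollary 1.** *In the setting of Theorem 4, let $k=1$ and $\omega'\ne0$. Let $F_\theta+n^{-1/2}e_{n,\theta}$ be random models, independent of the reference data, with $\|\partial_\theta e_n\|$ bounded in probability. Suppose that $e_n$ converges in law in $C^1(\mathcal S)$ to a centered Gaussian field under which $(A,b)$ is nondegenerate. Then, as $n\to\infty$:*

- *the uncorrected model has gradient error $O_p(n^{-1/2})$, uniformly in $t$;*
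- *with probability tending to $1/2$, $g_t^{\rm opc}$ diverges as $t\to\infty$;*
- *conditional on convergence, $\lim_t(g_t^{\rm opc}-g_t)$ tends in law to a nondegenerate Cauchy variable.*

By Theorem 4(iv), nondegeneracy holds for generic rewards whenever the Gaussian field has full support.

### 3.4 Discussion

**Stationary policies.** The quantities $A$ and $b$ do not depend on the direction in which the policy is varied. For vector-valued $\theta$, the bias in (4) therefore lies in the span of the $\nabla_\theta\omega_i$. Up to $O(\varepsilon)$, a stationary point of OPC satisfies the Lagrange condition for optimizing the reward *at fixed frequencies*, with multipliers set by the model error.

**Repairs.** Shuffling uses the same data as OPC and also cancels any constant bias of the model. State matching additionally retains zero on-policy error. Both remove the defect by Theorem 1, but both discard the temporal correlation of the corrections. Some loss of this kind is unavoidable.

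**Proposition 1.** *Fix $\tilde f$ and $t$, and consider any estimator of $g_t$ from i.i.d. on-policy trajectories. Suppose it is consistent in every environment $s_{j+1}=\tilde f(s_j,a_j)+c_j$ in which $(s_0,c_0,c_1,\dots)$ is bounded and has a law that does not depend on the policy. Then, in environment (1), it converges to $g_t^{\rm opc}$.*

*Proof.* Give $(s_0,c_0,c_1,\dots)$ the law of $(\hat s_0,\hat c_0,\hat c_1,\dots)$. This environment produces the same on-policy data as (1), and its true gradient is $g_t^{\rm opc}$. ∎

**Limitations.** Our results concern expected gradients of deterministic policies in smooth systems with bounded noise. They do not address variance or finite policy steps, and the constants depend on the mixing rate and the noise density. The benchmark experiments of Fröhlich et al. use ten-step rollouts with a critic and do not backpropagate over long horizons, so our results do not contradict them.

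## 4 Examples

We give two analytic examples. In the first, OPC reverses the direction of learning. The second shows that the bias (4) does not rely on noise or rare events.

### 4.1 Illustrative Example

Consider an angle $s_{t+1}=s_t+a_t+w_t$ modulo $2\pi$, with $s_0$ uniform and noise density $(1+\cos w)/(2\pi)$. The policy is $a_t=\theta\in[\pi/2,\pi]$ and the reward is $a+\sin s$. The state remains uniform, so $g_t=1$ at every $\theta$. Take the model

$$\tilde f(s,a)=s+a+\varepsilon\sin s .$$

The proof of Theorem 1 applies on the circle, uniformly in $\theta$, so the uncorrected gradient is $1+O(\varepsilon)$.

Under OPC, the sensitivity $v_t=\partial_\theta s_t$ satisfies $v_0=0$ and $v_{t+1}=(1+\varepsilon\cos\hat s_t)v_t+1$. Put $m_t=\mathbb Ev_t$, $y_t=\mathbb E[v_t\exp(i\hat s_t)]$ and $q=\exp(i\theta)/2$. Since $\mathbb E\exp(iw)=1/2$, $\mathbb E\exp(2iw)=0$, and $v_{t+1}$ is independent of $w_t$,

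$$m_{t+1}=m_t+\varepsilon\operatorname{Re}y_t+1,\qquad y_{t+1}=q\big(y_t+\tfrac\varepsilon2m_t\big),\qquad g_t^{\rm opc}=1+\operatorname{Re}y_t .$$

For small $\varepsilon$, this affine recursion has two eigenvalues near $q$ and $\bar q$. The third is a real number $x$ near $1$ that satisfies $x=1+\frac{\varepsilon^2}2\operatorname{Re}\frac q{x-q}$. Because

$$\operatorname{Re}\frac q{1-q}=\frac{2\cos\theta-1}{5-4\cos\theta}\le-\frac15,$$

we have $x<1$. Thus, for fixed small $\varepsilon>0$, $m_t$ is bounded uniformly in $t$ and $\theta$. Summing the first recursion gives

$$\frac1T\sum_{t<T}g_t^{\rm opc}=1-\frac1\varepsilon+\frac{m_T}{\varepsilon T}\;\longrightarrow\;1-\frac1\varepsilon .$$

The long-horizon gradient gets worse as the model gets better. This is the case $A=0$, in which circulation is damped only at second order. For large $T$, projected gradient ascent reaches the best policy $\theta=\pi$ without corrections and the worst policy $\theta=\pi/2$ with them.

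### 4.2 Deterministic Gaits

Let $\dot s=F_\theta(s)$ have, at $\theta=0$, an exponentially stable limit cycle $\hat s(t)$ of period $p$. Let $\omega(\theta)$ be its frequency and $\eta(\theta)$ the long-run average reward. In continuous time, OPC reads

$$\dot s=\dot{\hat s}(t)+\tilde F_\theta(s)-\tilde F(\hat s(t)),\qquad s(0)=\hat s(0).$$

Write $J=DF(\hat s)$, and let $\langle\cdot\rangle$ denote the time average along the cycle. Let $h$ and $\lambda$ be the periodic solutions of

$$\dot h=-J^\top h,\quad h\cdot F=1/p,\qquad\qquad \dot\lambda=-J^\top\lambda-\nabla R,\quad\langle\lambda\cdot F\rangle=0 .$$

The two coefficients become line integrals around the cycle: $A=\oint h\cdot de$ and $b=\oint\lambda\cdot de$.

**Theorem 5.** *Fix $e$ and let $\varepsilon>0$ be small.*

*(i) If $A<0$, then for all $\theta$ near $0$ the OPC rollout converges to a motion with the recorded period $p$, and*

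$$\partial_\theta\eta^{\rm opc}=\partial_\theta\eta-\omega'\,b/A+O(\varepsilon).$$

*If $A>0$, the reference trajectory is an exponentially unstable solution of OPC.*

*(ii) The uncorrected model has gradient error $O(\varepsilon)$. So does the model corrected at the nearest point of the reference cycle, which also has zero on-policy error.*

The replayed corrections act as a periodic force that locks the simulated gait to the recorded cadence. A more accurate model weakens this force and narrows the locking range. The current policy still lies inside that range, so the gradient remains biased.

## 5 Conclusion

Replaying model errors makes the on-policy return exact, but it can destroy a gradient guarantee that the uncorrected model already had. For mixing, area-contracting systems, loops in the state space are the only obstruction. When the policy controls a loop's frequency, the error generically becomes of order one after about $1/\varepsilon$ steps. Shuffling the corrections or matching them by state removes it.

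# Supplementary Material

## A Theoretical Analysis of the Gradient Error

The operators $P$, $L$ and $N_e$ have smooth integral kernels. They are therefore compact and map continuous functions to smooth ones. Since $\|\nabla P\psi\|\le C\|\psi\|$ and $\nabla P$ annihilates constants, Assumption 1 gives

$$\|L^t\nabla\phi\|=\|\nabla P^t\phi\|\le C\beta^t\|\phi\|\quad(t\ge1),\qquad\|\ell_j-\ell\|\le C\beta^j . \tag{5}$$

We increase $\beta<1$ when necessary.

### A.1 Proof of Theorem 1

All three simulators move from $s$ to $F_\theta(s)+\varepsilon(e_\theta(s)-\xi_t)+w_t$. Here $\xi_t$ is $0$, or $e(\hat s_t)$ for an independent reference state, or $e(s)$. Given $s$, the variable $\xi_t$ is independent of $w_t$, is bounded by $1$, and has a law that does not depend on $\theta$.

For small $\varepsilon$ and $\theta$, this is a Markov chain on $\mathcal S$. Denote its transition operators by $P_t$, its marginals by $\tilde\rho_t$, and $\theta$-derivatives by a prime. Smoothness of $\nu$ gives

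$$\|P_t-P\|+\|P_t'-P'\|\le C\varepsilon .$$

The operators $P_t-P$, $P_t'$ and $P'$ annihilate constants.

Write $\operatorname{osc}\phi=\max\phi-\min\phi$, and choose $n$ such that $P^n$ contracts oscillations by a factor $1/4$. For small $\varepsilon$, every product of $n$ operators $P_t$ contracts them by a factor $1/2$. Products of length $m$ therefore contract them by $C\beta^m$. The identity

$$D_{j,m}:=P_j\cdots P_{j+m-1}-P^m=\sum_{i=0}^{m-1}P_j\cdots P_{j+i-1}(P_{j+i}-P)P^{m-1-i}$$

now yields

$$\|D_{j,m}\phi\|\le C\varepsilon\|\phi\|,\qquad\operatorname{osc}(D_{j,m}\phi)\le C\varepsilon m\beta^m\|\phi\| .$$

In particular, $\|\tilde\rho_t-\rho_t\|_{\rm TV}\le C\varepsilon$ for all $t$. By the product rule,

$$\tilde g_t=\tilde\rho_t(\partial_\theta R)+\sum_{j<t}\tilde\rho_j\big(P_j'P_{j+1}\cdots P_{t-1}R\big).$$

The first term is within $C\varepsilon$ of its true value. With $m=t-1-j$, the $j$-th summand is within $C\varepsilon(m+1)\beta^m$ of its true value. These errors are summable. ∎

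The same estimates, applied to the true chain with parameter $\theta$, show that it has a unique stationary law $\mu_\theta$ for small $\theta$, and that $\|\mu_\theta-\mu\|_{\rm TV}=O(|\theta|)$.

### A.2 Proof of Lemma 1

At $\theta=0$ the OPC rollout equals $\hat s$. Hence $v_t=\partial_\theta s_t$ satisfies $v_0=0$ and $v_{t+1}=D\tilde F(\hat s_t)v_t+\partial_\theta\tilde F(\hat s_t)$. Unrolling gives

$$\nabla R(\hat s_t)\cdot v_t=\sum_{j<t}\partial_\theta\tilde F(\hat s_j)\cdot\Big[D\tilde F(\hat s_{j+1})^\top\cdots D\tilde F(\hat s_{t-1})^\top\nabla R(\hat s_t)\Big].$$

By the Markov property, the conditional expectation of the bracket given $\hat s_j$ is $(P\tilde L^{t-1-j}\nabla R)(\hat s_j)$. This proves (2). For $\varepsilon=0$, OPC is the true process. ∎

By (2) and (5), the sequence $g_t$ converges and is in particular bounded.

### A.3 Proof of Theorem 2

**Part (i).** Expand $(L+\varepsilon N_e)^m$ and use $\|N_e\|\le1$. The terms with exactly $n$ factors $N_e$, summed over all $m$, have total norm at most $\varepsilon^nK_L^{n+1}$. Thus

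$$\sum_m\|\tilde L^m\|\le\frac{K_L}{1-\varepsilon K_L},\qquad\sum_m\|\tilde L^m-L^m\|\le\frac{\varepsilon K_L^2}{1-\varepsilon K_L}.$$

The claim follows from (2), $\|\ell_j\|\le\|u\|$ and $\|\tilde\ell_j-\ell_j\|\le\varepsilon$.

**Part (ii).** For $\varepsilon>0$, define

$$\Lambda_z=\sum_{j\ge0}\big((1+\varepsilon)z\big)^{-j}\ell_j ,$$

which is holomorphic for $|z|>1/(1+\varepsilon)$. As a power series in $1/(1+\varepsilon)$, the quantity $\Lambda_{z_0}(h)$ has bounded coefficients. They are not all zero, because $\ell_j(h)\to\ell(h)\ne0$. Hence $\Lambda_{z_0}(h)\neq0$ along some sequence $\varepsilon\to0$. Fix an $\varepsilon$ in this sequence.

*The models.* For $e_0\in\{\operatorname{Re}Ph,\operatorname{Im}Ph\}$, extended smoothly beyond $\mathcal S$, consider

$$\tilde f(s,a)=f(s,a)+\varepsilon F(s)+(1+\varepsilon)\delta\,e_0(s).$$

Then $\tilde\ell_j=\ell_j$ and $\tilde L=(1+\varepsilon)L_\delta$, where $L_\delta=L+\delta N_{e_0}$. Let $x_t$ denote the sum in (2). For large $|z|$,

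$$G_\delta(z):=\sum_{t\ge1}x_t(1+\varepsilon)^{1-t}z^{-t}=\Lambda_z\big((z-L_\delta)^{-1}\nabla R\big). \tag{6}$$

By compactness, the right-hand side is meromorphic for $|z|>1/(1+\varepsilon)$.

*Slow growth excludes a pole.* Suppose that $\limsup_t|x_t|^{1/t}\le|z_0|$ for both choices of $e_0$ and all sufficiently small $\delta>0$. Then $G_\delta$ is holomorphic for $|z|>|z_0|/(1+\varepsilon)$. Take a closed disc $D$ around $z_0$ inside this region that contains no other spectral point of $L$. For small $\delta$, the boundary $\partial D$ lies in the resolvent set of $L_\delta$, and

$$\oint_{\partial D}(z-z_0)^n\,\Lambda_z\big((z-L_\delta)^{-1}\nabla R\big)\,dz=0\qquad(n\ge0).$$

These integrals are analytic in $\delta$ near $0$. Differentiating at $\delta=0$ and combining the two choices of $e_0$ by complex linearity shows that

$$\Psi_R(z)=\Lambda_z\big((z-L)^{-1}N_{Ph}(z-L)^{-1}\nabla R\big)$$

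has no pole at $z_0$. The rewards with this property form a closed subspace $\mathcal N_\varepsilon$, since each Laurent coefficient is a continuous linear functional of $R$.

*The subspace is proper.* Let $\phi(s)=|s|^2/2$, so that $P\nabla\phi=F+\mathbb Ew$. With $\psi=Ph\cdot(F+\mathbb Ew)$, the product rule gives

$$N_{Ph}\nabla\phi=\nabla\psi-DF^\top Ph=\nabla\psi-z_0h. \tag{7}$$

Since $z\nabla\phi-\nabla P\phi=(z-L)\nabla\phi$, we obtain

$$z\Psi_\phi(z)-\Psi_{P\phi}(z)=\Lambda_z\big((z-L)^{-1}\nabla\psi\big)-\frac{z_0\,\Lambda_z(h)}{z-z_0}.$$

By (5), the first term is holomorphic near $z_0$. The second has a pole there. Hence $\phi$ and $P\phi$ cannot both lie in $\mathcal N_\varepsilon$.

For $R\notin\mathcal N_\varepsilon$, there are therefore arbitrarily small $\delta$ and a choice of $e_0$ with $\limsup_t|x_t|^{1/t}>|z_0|$. The difference between $x_t$ and $g_t^{\rm opc}-g_t$ is bounded. Taking $\delta\le\varepsilon$ and letting $\varepsilon$ run through the sequence proves the claim. ∎

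### A.4 Proof of Theorem 3

**Part (i).** Fix one phase and drop its index. Let $\bar\Delta_\theta(s)=\mathbb E\Delta(s,w,\theta)$. Differentiating the definition of $\Delta$ gives

$$\nabla\bar\Delta=L\nabla\vartheta-\nabla\vartheta,\qquad\partial_\theta\bar\Delta=u\cdot P\nabla\vartheta .$$

Put $\chi=\sum_{t\ge0}(P^t\bar\Delta-\omega(0))$. Then $\chi=\bar\Delta-\omega(0)+P\chi$, so $\chi$ is smooth. The field $h=\nabla\vartheta+\nabla\chi$ satisfies

$$Lh=\nabla\vartheta+\nabla\bar\Delta+\nabla P\chi=h .$$

The $h_i$ are linearly independent because the $\nabla\vartheta_i$ are independent modulo gradients.

By stationarity,

$$\omega(\theta)=\int\Big(\bar\Delta_\theta(s)+\mathbb E\,\chi(F_\theta(s)+w)-\chi(s)\Big)\,d\mu_\theta(s).$$

The integrand equals $\omega(0)+\theta\,u\cdot Ph+O(\theta^2)$ uniformly on $\mathcal S$. Since $\mu_\theta\to\mu$ in total variation, $\omega'=\ell(h)$.

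**Part (ii).** Let $Y$ be the complex spectral subspace of $L$ for the eigenvalues of modulus at least $1$. It is finite-dimensional, and its elements are smooth because $Y=LY$. We use an elementary fact twice: if a matrix has no eigenvalue in the open unit disc, then no nonzero vector has an orbit tending to zero.

Identify vector fields with one-forms. Then $L^t\alpha=\mathbb E[\Phi_t^*\alpha]$ is an averaged pullback. Pullbacks commute with the exterior derivative, so Assumption 3 gives

$$\|\mathrm dL^t\alpha\|\le C\|\mathrm d\alpha\|\,\sup_s\mathbb E\|\wedge^2D\Phi_t(s)\|\longrightarrow0 .$$

Each component of $\mathrm d\alpha$ at each point thus defines a linear functional $\xi$ on $Y$ with $\xi L^t\to0$. The elementary fact, applied to the transpose of $L|_Y$, gives $\xi=0$.

Every $\alpha\in Y$ is therefore closed and has the form $\sum_ic_ih_i+\nabla\phi$. Since $h_i\in Y$, also $\nabla\phi\in Y$. Its orbit tends to zero by (5), so $\nabla\phi=0$.

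Consequently $Y=\operatorname{span}(h_1,\dots,h_k)$, and $L$ is the identity on $Y$. The remaining spectrum lies in a disc of radius less than $1$. Hence $L^t$ converges geometrically to the spectral projection $\Pi$, and (5) gives $\Pi\nabla\phi=0$. ∎

### A.5 Proof of Theorem 4 and Corollary 1

View $h=(h_1,\dots,h_k)$ as a map from $\mathbb R^k$ to fields and $\zeta$ as a map from fields to $\mathbb R^k$. Then $\Pi=h\zeta$, $\zeta h=I$ and $\zeta L=\zeta$.

**Reduction to a matrix.** Choose $\beta<1$ such that the spectrum of $L$ other than $1$ lies in $|z|<\beta$. Outside this disc and a small disc around $1$, the resolvents of $\tilde L$ and $L$ differ by $O(\varepsilon)$, uniformly in $e$. Integrating over the two boundary circles gives a spectral projection $\tilde\Pi=\Pi+O(\varepsilon)$ of rank $k$ with

$$\|\tilde L^m(I-\tilde\Pi)-L^m(I-\Pi)\|\le C\varepsilon\beta^m. \tag{8}$$

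Set $\tilde h=\tilde\Pi h$ and $\tilde\zeta=(\zeta\tilde h)^{-1}\zeta\tilde\Pi$. These are within $O(\varepsilon)$ of $h$ and $\zeta$, and $\tilde\Pi=\tilde h\tilde\zeta$. There is a matrix $M$ with $\tilde L\tilde h=\tilde hM$ and $\tilde\zeta\tilde L=M\tilde\zeta$. Applying $\zeta$ to the first identity gives

$$M=I+\varepsilon(\zeta\tilde h)^{-1}\zeta N_e\tilde h=I+\varepsilon A+O(\varepsilon^2).$$

Next, $\nabla R=(I-L)\nabla V=(I-\tilde L)\nabla V+\varepsilon N_e\nabla V$. Since $\zeta\nabla V=0$, we have $\tilde\zeta\nabla V=O(\varepsilon)$, and therefore

$$\tilde\zeta\nabla R=(I-M)\tilde\zeta\nabla V+\varepsilon\tilde\zeta N_e\nabla V=\varepsilon b+O(\varepsilon^2).$$

Insert (8) into (2) and use $\Pi\nabla R=0$. This gives

$$g_t^{\rm opc}-g_t=\sum_{m<t}\tilde\ell_{t-1-m}(\tilde h)\,M^m\,\tilde\zeta\nabla R+O(\varepsilon). \tag{9}$$

By (5) and Theorem 3(i), $\tilde\ell_j(\tilde h)=\omega'^\top+O(\varepsilon+\beta^j)$.

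**Parts (i) and (ii).** Let $E=\exp(\varepsilon A)$, so that $\|M-E\|\le C\varepsilon^2$. We have $\|E^m\|\le Kq^m$, with $q=\exp(\varepsilon\|A\|)$ in case (i) and $q=\exp(-\varepsilon/K)$ in case (ii). Expanding $(E+(M-E))^m$ gives

$$\|M^m-E^m\|\le K\big[(q+KC\varepsilon^2)^m-q^m\big]\le K^2C\,m\,\varepsilon^2(q+KC\varepsilon^2)^{m-1}.$$

In both cases, over the stated range of $t$,

$$\max_{m<t}\|M^m\|=O(1),\qquad\sum_{m<t}\|M^m\|=O(1/\varepsilon),\qquad\sum_{m<t}\|M^m-E^m\|=O(1).$$

Hence (9) equals $\varepsilon\sum_{m<t}\omega'^\top E^mb+O(\varepsilon)$. This Riemann sum differs from the integral in (3) by $O(\varepsilon^2\sum_{m<t}\|E^m\|)=O(\varepsilon)$. In case (ii), $\|\tilde L^m\|$ is summable, so (2) converges as $t\to\infty$. Taking the limit in (3) gives (4).

**Part (iii).** Here $M>1$ and $\tilde\zeta\nabla R\ne0$ for small $\varepsilon$. The sum in (9), divided by $M^{t-1}\tilde\zeta\nabla R$, converges to

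$$\sum_{j\ge0}\tilde\ell_j(\tilde h)M^{-j}=\frac{\omega'+O(\varepsilon)}{1-M^{-1}}+O(1).$$

This is nonzero for small $\varepsilon$, so $|g_t^{\rm opc}|$ grows like $M^t$.

**Part (iv).** For $e=F$ we have $N_e=L$, so $(A,b)=(1,0)$. For $e=Ph$, the number $b$ is a continuous linear functional of $R$. At $R=\phi-P\phi$ with $\phi=|s|^2/2$, we have $\nabla V=\nabla\phi$, and (7) gives $b=-1$. The kernel of this functional is thus a closed hyperplane. Outside it, the images of $F$ and $Ph$ span $\mathbb R^2$. ∎

**Proof of Corollary 1.** For large $K$ and $n$, with probability arbitrarily close to one, $e_n/K$ satisfies our normalization and $|A(e_n)|,|b(e_n)|\ge1/K$. On this event, apply Theorems 1 and 4 with $\varepsilon=K/\sqrt n$ and with $K^2$ in place of $K$. The uncorrected error is $O(n^{-1/2})$. The OPC gradient diverges if $A(e_n)>0$. If $A(e_n)<0$, its error converges to $-\omega'b(e_n)/A(e_n)+O(n^{-1/2})$.

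The limiting pair $(A,b)$ is symmetric under a joint change of sign. Each sign of $A$ therefore has probability $1/2$, and conditioning on $A<0$ does not change the law of $b/A$. The ratio of the coordinates of a nondegenerate centered Gaussian pair has a Cauchy law. ∎

### A.6 Noisy Limit Cycles

**Lemma 2.** *Let $F$ be the time-$\tau$ map, $\tau>0$, of a smooth flow with an exponentially stable limit cycle $\Gamma$. There is a tube $\mathcal S$ around $\Gamma$ on which Assumptions 1–3 hold with $k=1$, provided that $\rho_0$ is supported in $\mathcal S$, the ball $W$ is small enough, and $\nu>0$ on its interior.*

*Proof.* Take a thin tube that the flow enters strictly, such as a sublevel set of a Lyapunov function that is quadratic in the normal directions. The tube retracts onto $\Gamma$, so $k=1$, and the flow provides the homotopy in Assumption 2.

Only one Floquet multiplier has modulus one, so $\|\wedge^2DF^m\|\le1/4$ on $\Gamma$ for some $m$. If the tube and $W$ are small, then $\|\wedge^2D\Phi_m\|\le1/2$ on $\mathcal S$ for every noise sequence. Submultiplicativity gives Assumption 3.

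For mixing, fix $y\in\Gamma$. With zero noise, all of $\mathcal S$ comes within half the noise radius of $\Gamma$ in a fixed number of steps. Noise values in the interior of $W$ can then place the state on $\Gamma$ and shift its phase by any sufficiently small amount per step. Thus, for some $n$, the point $y$ is reachable from every $s\in\mathcal S$ in exactly $n$ steps. The $n$-step transition density is continuous and positive on $\mathcal S\times\{y\}$, so it is bounded below nearby. This is Doeblin's condition, which gives Assumption 1. ∎

### A.7 Proof of Theorem 5

The operator $v\mapsto\dot v-Jv$ on $p$-periodic functions is Fredholm, and its kernel is spanned by $F(\hat s)$. Since $\langle\nabla R\cdot F\rangle=0$, the Fredholm alternative gives the adjoints $h$ and $\lambda$, uniquely with the stated normalizations. If $v$ is periodic and $\dot v=Jv+q$, then averaging the derivatives of $h\cdot v$ and $\lambda\cdot v$ yields

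$$\langle h\cdot q\rangle=0,\qquad\langle\nabla R\cdot v\rangle=\langle\lambda\cdot q\rangle. \tag{10}$$

**The true gradient.** Rescale time so that the cycle of $F_\theta$ has period $p$. Its $\theta$-derivative is periodic and solves $\dot v=Jv+u-p\omega'F$. By (10),

$$\omega'=\langle h\cdot u\rangle,\qquad\partial_\theta\eta=\langle\partial_\theta R\rangle+\langle\lambda\cdot u\rangle .$$

**Part (i).** OPC is a differential equation with $p$-periodic coefficients, and its linearization at $\hat s$ has matrix $J+\varepsilon De$. First-order perturbation of the simple Floquet multiplier $1$ gives

$$1+\varepsilon\,\frac{\int_0^ph\cdot De\,F\,dt}{h\cdot F}+O(\varepsilon^2)=1+\varepsilon pA+O(\varepsilon^2).$$

This proves instability for $A>0$.

For $A<0$, all multipliers lie inside the unit disc. By the implicit function theorem, $\hat s$ continues smoothly in $\theta$ to a stable $p$-periodic solution, which attracts the OPC rollout for $\theta$ near $0$. Its $\theta$-derivative $v$ is periodic and solves $\dot v=Jv+q$ with

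$$q=\varepsilon De\,v+u+\varepsilon\partial_\theta e .$$

Write $v=xF+v_\perp$, where $x\in\mathbb R$ and $v_\perp$ lies in a fixed closed complement of the kernel. The Fredholm estimate $\|v_\perp\|\le C\|q\|$ gives $\|v_\perp\|\le C(1+\varepsilon|x|)$ for small $\varepsilon$. The first identity in (10) becomes

$$0=\varepsilon xA/p+\omega'+O\big(\varepsilon(1+\varepsilon|x|)\big).$$

Hence $\varepsilon x/p=-\omega'/A+O(\varepsilon)$. The second identity now gives

$$\partial_\theta\eta^{\rm opc}=\langle\partial_\theta R\rangle+\langle\lambda\cdot u\rangle+\varepsilon xb/p+O(\varepsilon)=\partial_\theta\eta-\omega'b/A+O(\varepsilon).$$

**Part (ii).** Both simulators have the autonomous vector field $F_\theta+\varepsilon(e_\theta-\xi)$. Here $\xi$ is either $0$ or $e$ composed with the nearest-point projection onto the cycle, which is smooth nearby. A hyperbolic cycle and its average reward depend smoothly on $(\theta,\varepsilon)$, so the gradient error is $O(\varepsilon)$. For the second choice of $\xi$ and $\theta=0$, the field agrees with $F$ on the reference cycle, so the on-policy error is zero. ∎
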